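# When Weak Responses Stay Weak: Sharp Bounds for Oscillator Networks with Uncertain Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent edge-wise error bounds for phase-locked states with uncertain couplings rest on a global energy estimate and do not decay with the distance from a disturbance. We ask when a response that is weak for the nominal couplings must be weak for all admissible ones. Write the normalized linear response of one pair of nodes to a transfer between another pair as $\pm\operatorname{sech}\lambda$, and let every coupling vary by a factor of at most $\rho$. If the two pairs cannot be joined by disjoint paths in both possible ways, then $\lambda$ varies by at most the same factor $\rho$, and this factor is optimal. If they can, there are nominal couplings at which the response vanishes although arbitrarily small uncertainty produces either sign. For pairs with a common node, we find the exact worst case for every network size. This case covers the Kron-reduced couplings of any network. The bounds extend to zero-winding Kuramoto states with phase-difference limits below $\pi/2$.

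> When the load of a synchronized network changes, some of its links react strongly and others hardly at all. Grid operators rely on this when they leave remote lines out of a security analysis. Their calculation uses coupling strengths that are only known approximately, so a small result could be an accident of the assumed values. We show that the layout of the network decides whether such accidents are possible. Whenever the layout fixes the direction of a response, the nominal calculation also limits its size, through a simple law that holds for networks of any extent.

## I. Introduction

Linear approximations are routinely used to decide which parts of a phase-locked network are affected by a disturbance. Building on Refs. [2,3], Bačić et al. [1] recently made such approximations rigorous for Kuramoto networks whose couplings are only known to lie in intervals. They assign to each edge $e$ an interval that contains its flow for all admissible couplings. Its half-width is at least
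$$\overline\chi_e=\tfrac12\big(\overline K_e\overline\Pi_{e,e}\,Q\big)^{1/2},$$
where $\overline K_e$ is the upper coupling bound, $\overline\Pi$ is a cycle-flow projector, and $Q$ is one number for the whole network. A remote edge therefore receives about as wide an interval as an edge next to the disturbance. Is this necessary, or can a small nominal response be trusted?

Earlier work gives only partial answers. Comparing energies leads to the Wielandt inequality [4], which permits an additive error of the order of the uncertainty. Duffin [5] studied when topology fixes the direction of a current, but not its size. Localization theorems for electrical flows [6] control averages over edges, with logarithmic dependence on the network size. Stability theorems in the potential theory of graphs [7] concern networks with regularity properties, and in general even qualitative properties can be lost under bounded changes of the weights [8].

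Here, we give a sharp bound together with the exact topological condition for its validity. Under this condition, a small normalized response $\tau$ stays, up to constants, between $|\tau|^{\rho}$ and $|\tau|^{1/\rho}$. The exponent $1/\rho$ is familiar from quasiconformal maps and planar elliptic equations [9]. To our knowledge, the corresponding law for networks, which need not be planar, is new. We apply it to power grids, Kron reduction, and adaptive networks.

## II. Fundamentals and Background

We consider a connected network with $N$ nodes and incidence matrix $E$. Parallel edges are allowed. For an edge $e=(n,m)$, we write $\nabla_e\theta=\theta_n-\theta_m$. Phase-locked states solve
$$\omega=EK\sin(E^\top\theta),\qquad 0<\underline K_e\le K_e\le\overline K_e. \tag{1}$$
We call a solution $\theta\in\mathbb R^N$ *cohesive* if $|\nabla_e\theta|\le\gamma_e$ on all edges, for prescribed limits $0<\gamma_e<\pi/2$. Such a state has zero winding.

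The difference of two cohesive states solves a linear equation with a Laplacian $L_k=E\operatorname{diag}(k)E^\top$, whose effective couplings $k_e$ are unknown but confined to intervals $[\underline k_e,\overline k_e]\subset(0,\infty)$. We therefore treat the linear problem first. Setting $c_e=(\underline k_e\overline k_e)^{1/2}$, $\rho_e=(\overline k_e/\underline k_e)^{1/2}$, and $\rho=\max_e\rho_e$, we have
$$c_e/\rho\le k_e\le\rho\,c_e. \tag{2}$$
We call $c$ the nominal couplings and $\rho$ the contrast.

A *port* is an ordered pair of distinct nodes, which need not be adjacent. Fix ports $(s,t)$ and $(a,b)$ with $\{s,t\}\ne\{a,b\}$. With $w_n$ the standard basis vectors, let $d_1=w_s-w_t$, $d_2=w_a-w_b$, and $\phi_i=L_k^+d_i$. The matrix
$$Z_{ij}=d_i^\top\phi_j=\sum_ek_e\nabla_e\phi_i\,\nabla_e\phi_j$$
is positive definite. Its diagonal entries are effective resistances, which differ from their nominal values by a factor of at most $\rho$. The entry $Z_{12}$ is the phase difference across one port caused by a unit transfer through the other. We define the normalized response and the *attenuation*
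$$\tau=\frac{Z_{12}}{\sqrt{Z_{11}Z_{22}}}\in(-1,1),\qquad \lambda=\operatorname{arsech}|\tau|\in(0,\infty].$$
In classical filter theory, $\lambda$ is called the image attenuation.

Kirchhoff's formula [10] states that
$$Z_{12}=\frac{F_{sa|tb}-F_{sb|ta}}{\mathcal T}. \tag{3}$$
Here $\mathcal T$ is the total weight of all spanning trees, the weight of a subgraph being the product of its couplings. The term $F_{sa|tb}$ is the total weight of the spanning forests with two trees, one containing $s,a$ and the other $t,b$. It is nonzero exactly when there are node-disjoint paths from $s$ to $a$ and from $t$ to $b$, where a path may be a single node.

We call the ports *crossing* if both $F_{sa|tb}$ and $F_{sb|ta}$ are nonzero, and *non-crossing* otherwise. This property depends only on the graph and can be tested in polynomial time [11]. Non-crossing pairs include:

- two ports with a common node, in any network;
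- two edges on a common face of a planar network;
- any two edges of a series-parallel network [5].

For non-crossing ports, Eq. (3) shows that $\tau$ either vanishes identically or keeps a strict sign.

Finally, let $\partial_e=k_e\,\partial/\partial k_e$, $\psi_i=\phi_i/\sqrt{Z_{ii}}$, and $p_i=\nabla_e\psi_i$. From $\partial_eZ_{ij}=-k_e\nabla_e\phi_i\nabla_e\phi_j$, we obtain
$$\partial_e\tau=-k_e\Big[p_1p_2-\frac\tau2\big(p_1^2+p_2^2\big)\Big]. \tag{4}$$
For a smooth function $H$ of the couplings, integration along the straight line from $\ln c$ to $\ln k$ shows that
$$\sum_e|\partial_eH|\le1\ \text{ everywhere}\quad\Longrightarrow\quad|H(k)-H(c)|\le\ln\rho . \tag{5}$$

## III. Rigorous results

We start from the classical bound, a form of the Wielandt inequality [4].

**Theorem 1.** *For any two ports and all couplings satisfying Eq. (2),*
$$|\operatorname{artanh}\tau(k)-\operatorname{artanh}\tau(c)|\le\ln\rho .$$

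To see this, put $p_\pm=(p_1\pm p_2)/\sqrt2$. The bracket in Eq. (4) equals $\frac12[(1-\tau)p_+^2-(1+\tau)p_-^2]$, and $\sum_ek_ep_\pm^2=1\pm\tau$. Hence $\sum_e|\partial_e\tau|\le1-\tau^2$, and Eq. (5) applies.

Theorem 1 is attained by the Wheatstone bridge, the four-cycle $s,a,t,b$ with $k_{sa}=k_{tb}$ and $k_{sb}=k_{ta}$, for which $\operatorname{artanh}\tau=\frac12\ln(k_{sa}/k_{sb})$. Any improvement must therefore use the topology. We first treat ports with a common node.

**Theorem 2 (Ports with a common node).** *Suppose that the ports share a node and that $\lambda<\infty$. Let $\ell=N-2$. Then*
$$\sum_e|\partial_e\lambda|\le2\ell\tanh\frac{\lambda}{2\ell}\le\lambda, \tag{6}$$
*and all couplings satisfying Eq. (2) obey*
$$\frac1\rho\le\frac{\sinh[\lambda(k)/2\ell]}{\sinh[\lambda(c)/2\ell]}\le\rho. \tag{7}$$
*For every $N\ge3$, $\rho\ge1$, and $\lambda(c)\in(0,\infty)$, there is a network that attains both bounds in Eq. (7).*

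*Proof.* Reversing a port does not change $\lambda$, so we may assume $t=b=:o$. Then $\tau>0$. Shift the potentials so that they vanish at $o$, and set
$$q=e^{-\lambda},\qquad W=2q\tanh\lambda,\qquad u=\psi_1-q\psi_2,\qquad v=\psi_2-q\psi_1 .$$
Since $\tau=2q/(1+q^2)$, the bracket in Eq. (4) equals $\tau\,\nabla_eu\nabla_ev/(2q)$. Together with $d\tau=-\tau\tanh\lambda\,d\lambda$, this gives
$$\partial_e\lambda=k_e\nabla_eu\,\nabla_ev/W. \tag{8}$$

Write $z_i=\sqrt{Z_{ii}}$. Using $1-q\tau=\tanh\lambda$ and $\tau-q=q\tanh\lambda$, we find
$$(u_s,v_s)=z_1\tanh\lambda\;(1,q),\qquad(u_a,v_a)=z_2\tanh\lambda\;(q,1).$$
On the nodes other than $o$,
$$L_ku=w_s/z_1-qw_a/z_2,\qquad L_kv=w_a/z_2-qw_s/z_1 .$$
With products taken node by node, it follows that
$$v\,L_ku-u\,L_kv=W(w_s-w_a),\qquad v\,L_ku+u\,L_kv=0. \tag{9}$$

Let $\mathcal C$ be the component containing $s$ and $a$ after $o$ is removed. By the maximum principle, $u$ and $v$ are positive on $\mathcal C$ and zero elsewhere. On $\mathcal C$, define
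$$x=\sqrt{uv/W},\qquad\vartheta=\tfrac12\ln(u/v),$$
and set $x=\vartheta=0$ elsewhere. Then $\vartheta_s-\vartheta_a=\lambda$. For $e=(n,m)$, put $\sigma_e=\nabla_e\vartheta$ and
$$j_e=k_e(u_nv_m-u_mv_n)/W=2k_ex_nx_m\sinh\sigma_e. \tag{10}$$
By the first identity in Eq. (9), $j$ is a unit flow from $s$ to $a$. Equation (8) becomes
$$\begin{aligned}\partial_e\lambda&=k_e\big(x_n^2+x_m^2-2x_nx_m\cosh\sigma_e\big)\\&\ge-2k_ex_nx_m(\cosh\sigma_e-1)=-|j_e|\tanh\frac{|\sigma_e|}2 .\end{aligned} \tag{11}$$
Multiplying all couplings by the same factor leaves $\lambda$ unchanged, so $\sum_e\partial_e\lambda=0$. The positive and negative terms therefore have equal total size, and
$$\sum_e|\partial_e\lambda|\le\sum_e|j_e|\;2\tanh\frac{|\sigma_e|}2 .$$

The flow $j$ avoids $o$ and runs strictly downhill in $\vartheta$. It is thus a convex combination of downhill paths from $s$ to $a$. Each path has at most $\ell$ edges, and its values $|\sigma_e|$ add up to $\lambda$. By concavity of $\tanh$ on $[0,\infty)$, its values $2\tanh(|\sigma_e|/2)$ add up to at most $2\ell\tanh(\lambda/2\ell)$. This proves Eq. (6). Equation (7) follows from Eq. (5) with $H=\ln\sinh(\lambda/2\ell)$.

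For equality, consider a *fan*. It consists of a path $s=0,1,\dots,\ell=a$ with couplings $k_{\rm p}$, and a hub $o$ joined to each path node with coupling $k_{\rm h}$, halved at $s$ and $a$. A transfer from $s$ to $o$ gives potentials proportional to $\cosh[(\ell-n)\mu]$, where $\cosh\mu=1+k_{\rm h}/2k_{\rm p}$. Since $Z_{11}=Z_{22}$, we get $\lambda=\ell\mu$ and
$$\sinh(\lambda/2\ell)=\tfrac12\sqrt{k_{\rm h}/k_{\rm p}} .$$
Every value of $\lambda$ occurs. Multiplying $k_{\rm h}$ by $\rho^{\pm1}$ and $k_{\rm p}$ by $\rho^{\mp1}$ attains both bounds. $\square$

For four distinct nodes, there need not be a node at which both $u$ and $v$ are minimal, so this argument does not apply directly. The size-independent part of the result nevertheless survives, exactly when the ports are non-crossing.

**Theorem 3 (Dichotomy).**

*(i) If the ports are non-crossing, then all couplings satisfying Eq. (2) obey*
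$$\lambda(c)/\rho\le\lambda(k)\le\rho\,\lambda(c). \tag{12}$$
*In particular, $(|\tau(c)|/2)^\rho\le|\tau(k)|\le2|\tau(c)|^{1/\rho}$. Within the class of networks with non-crossing ports, neither bound in Eq. (12) can be improved for any $\lambda(c)\in(0,\infty)$.*

*(ii) If the ports are crossing, there are positive couplings $c$ with $\tau(c)=0$ such that, for every $\rho>1$, the response $\tau(k)$ takes both signs under Eq. (2).*

*Proof.* (i) We may assume $\lambda<\infty$. By Eq. (5) with $H=\ln\lambda$, it suffices to prove, at any fixed positive couplings $k$, that
$$\sum_e|\partial_e\lambda|\le\lambda. \tag{13}$$
The bounds on $\tau$ then follow from $e^{-\lambda}\le\operatorname{sech}\lambda\le2e^{-\lambda}$. Optimality follows from the fans with $\ell\to\infty$.

Theorem 2 covers ports with a common node, so let $s,t,a,b$ be distinct. Exchanging $a$ and $b$ if necessary, we may assume that there are no disjoint paths from $s$ to $b$ and from $t$ to $a$.

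*Planar case.* Suppose first that the network is drawn in a disk, with $s,t,b,a$ on the boundary in this order. Add auxiliary edges $st$ and $ab$ outside the disk, so that both border the outer face $o$. Since the network is connected, the faces $F_1,F_2$ on their other sides differ from $o$ and from each other.

A flow with injections $I_1d_1+I_2d_2$ can be closed to a circulation through the auxiliary edges. Every circulation on a plane graph is given by the differences of a function $y$ on the faces. Here $y_o=0$ and $y_{F_i}=\pm I_i$, with signs fixed by the drawing. Thomson's principle therefore gives
$$I^\top ZI=\min_y\sum_e\frac{(\nabla_{e^*}y)^2}{k_e},$$
where $e$ runs over the original edges, $e^*$ is the dual edge, and the three stated values of $y$ are held fixed.

The edges $e^*$, with couplings $1/k_e$, form a dual network. It is connected, because the two auxiliary edges contain no cycle. Up to the sign of the off-diagonal entries, the last formula says that $Z$ is the inverse of the matrix $Z^*$ belonging to the dual ports $(F_1,o)$ and $(F_2,o)$. Inverting a $2\times2$ matrix preserves $|\tau|$. Hence $\lambda(k)=\lambda^*(1/k)$ for all $k$. The dual ports share the node $o$, so Eq. (6) yields Eq. (13).

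*General case.* We use the two-paths theorem [11–13] in Thomassen's form [13]. If the two disjoint paths above do not exist, the underlying simple graph is a spanning subgraph of a graph built as follows. Take a plane graph with outer cycle $s,t,b,a$ and triangular inner faces. For each inner face, add a possibly empty set of nodes, adjacent only to each other and to the three corners of that face.

For each inner face, consider the piece of our network formed by the edges that meet its added nodes. We replace this piece by a planar one without changing either side of Eq. (13).

Place the three corners at non-collinear points. Place each added node at the $k$-weighted average of its neighbors, as in Tutte's barycentric drawing [14]. Since the network is connected, these positions are unique and lie in the closed triangle. The potentials $\phi_1,\phi_2$ satisfy the same averaging equations at the added nodes. Each therefore agrees with an affine function of position.

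Draw the edges of the piece as straight segments. Identify coincident nodes and delete edges of length zero, which carry no current. As in graphical statics, insert a node at every crossing, and subdivide each segment at all nodes that lie on it. A part of relative length $r$ of an edge $e$ receives the coupling $k_e/r$. Coincident parts are kept as parallel edges. The resulting piece is planar and can be drawn inside its face, touching the boundary only at the corners.

Extend $\phi_1$ and $\phi_2$ affinely to the new nodes. On a part of relative length $r$, both potential differences are multiplied by $r$. Each part thus carries the same currents as the original edge. Current conservation is preserved, so the extended potentials solve the new network, and $Z$ is unchanged.

By Eq. (4), the part contributes $r^{-1}r^2|\partial_e\tau|$ to the new sensitivity sum. The lengths $r$ along each edge add up to one, so this sum is unchanged as well. After all pieces have been replaced, the planar case applies and gives Eq. (13).

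(ii) The numerator of Eq. (3) is a homogeneous polynomial, affine in each $k_e$, with monomials of both signs. Making the couplings of one forest large lets its monomial dominate. The numerator therefore takes both signs and vanishes at some positive $c$. Being affine in each variable, it is a harmonic function of $k$. It is not identically zero, so by the maximum principle it takes both signs in every neighborhood of $c$. $\square$

Equation (12) uses only the largest contrast. For ports with a common node, the individual intervals can be taken into account by convex optimization. For $j\in\mathbb R$ and $x,y\ge0$, define
$$\mathcal I_k(j,x,y)=\sup_{\sigma\in\mathbb R}\big[j\sigma+k(x^2+y^2-2xy\cosh\sigma)\big].$$
This function is nonnegative and convex in $(j,x^2,y^2)$. For $xy>0$, it equals
$$j\operatorname{arsinh}\frac{j}{2kxy}-\sqrt{j^2+4k^2x^2y^2}+k(x^2+y^2).$$
It is a hyperbolic counterpart of the objective used in Refs. [1–3]. It is also known as the rate function for densities and currents of Markov chains [15].

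**Theorem 4 (Individual intervals).** *Consider ports $(s,o)$ and $(a,o)$ with $\lambda<\infty$. Define*
$$\lambda_\pm=\inf_{j,x}\sum_{e=(n,m)}\rho_e^{\pm1}\,\mathcal I_{c_e}(j_e,x_n,x_m),$$
*subject to $Ej=w_s-w_a$, $x\ge0$, and $x_o=0$. If $\underline k_e\le k_e\le\overline k_e$ on all edges, then*
$$\lambda(c)/\rho\le\lambda_-\le\lambda(k)\le\lambda_+\le\rho\,\lambda(c).$$

*Proof.* We first show that $\lambda(k)$ is the minimum of $\sum_e\mathcal I_{k_e}$ under these constraints. Take $x,j,\sigma$ from the proof of Theorem 2. For any feasible $(j',x')$, choosing $\sigma_e$ in each supremum gives
$$\sum_e\mathcal I_{k_e}(j'_e,x'_n,x'_m)\ge\lambda+\sum_ek_e\big(x_n'^2+x_m'^2-2x_n'x_m'\cosh\sigma_e\big).$$
The second identity in Eq. (9) says that $\sum_mk_{nm}(x_n-x_m\cosh\sigma_{nm})=0$ for $n\in\mathcal C$. Consequently, the edges meeting $\mathcal C$ contribute
$$\sum_{e=(n,m)\subset\mathcal C}k_ex_nx_m\cosh\sigma_e\,\Big(\frac{x'_n}{x_n}-\frac{x'_m}{x_m}\Big)^2\ge0$$
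to the last sum. The other edges have $\sigma_e=0$ and contribute squares. By Eq. (10), equality holds throughout for $(j',x')=(j,x)$.

It remains to show that $\rho_e^{-1}\mathcal I_{c_e}\le\mathcal I_{k_e}\le\rho_e\mathcal I_{c_e}$. If $xy=0$, then $\mathcal I_k$ is infinite or linear in $k$. Otherwise, let $\sigma$ be the maximizer and put $D=k(x^2+y^2-2xy\cosh\sigma)$. Then $k\,\partial\mathcal I_k/\partial k=D$ and $\mathcal I_k=j\sigma+D$, with $j\sigma\ge0$. As in Eq. (11), $D\ge-j\sigma/2$. Hence $|D|\le\mathcal I_k$, and integration in $\ln k$ completes the proof. $\square$

We now return to the nonlinear model.

**Theorem 5 (Phase-locked states).**

*(a) Let the flow on each edge be a fixed function of its phase difference, with derivative in $[\underline k_e,\overline k_e]$ on $[-\gamma_e,\gamma_e]$. For Eq. (1), one may take $\underline k_e=\underline K_e\cos\gamma_e$ and $\overline k_e=\overline K_e$. Let $\theta$ and $\theta'$ be cohesive states for $\omega$ and $\omega+Pd_1$, with $P\neq0$. If the ports are non-crossing, then $\Delta=d_2^\top(\theta'-\theta)$ has the sign of $PZ_{12}$, and*
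$$\frac{\operatorname{sech}(\rho\lambda)}{\rho}\le\frac{|\Delta|}{|P|\sqrt{Z_{11}Z_{22}}}\le\rho\operatorname{sech}\frac\lambda\rho,$$
*where $Z$ and $\lambda$ are evaluated at the nominal couplings.*

*(b) Take $\underline k_e=\underline K_e\sin(\gamma_e)/\gamma_e$ and $\overline k_e=\overline K_e$. Write $\omega=\sum_iP_id^{(i)}$ as a sum of transfers through ports. For each pair of an edge $e$ and a port $i$, define*
$$J_{ei}=[\rho^{-1},\rho]\cdot\sqrt{Z_{11}(c)Z_{22}(c)}\cdot I_{ei},$$
*where $I_{ei}$ is the signed interval for $\tau$ given by Theorem 3 for non-crossing pairs and by Theorem 1 for crossing pairs. If $e$ and $i$ have the same nodes, $I_{ei}$ is the point $1$ or $-1$, according to their orientations. Suppose that*
$$\sum_iP_iJ_{ei}\subset[-\gamma_e,\gamma_e]\qquad\text{for every edge }e .$$
*Then Eq. (1) has a cohesive solution for all admissible couplings, including admissible couplings that depend continuously on the phase differences.*

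*Proof.* (a) By the mean value theorem, $L_k(\theta'-\theta)=Pd_1$ for some $k_e\in[\underline k_e,\overline k_e]$. Thus $\Delta=P\tau(k)\sqrt{Z_{11}(k)Z_{22}(k)}$. Apply Eq. (3), Theorem 3, and the bounds on the effective resistances.

(b) On the compact convex set of zero-mean vectors with $|\nabla_e\theta|\le\gamma_e$, define $k_e(\theta)=K_e(\theta)\sin(\nabla_e\theta)/\nabla_e\theta$, extended continuously at zero. These couplings lie in $[\underline k_e,\overline k_e]$. By the hypothesis, the continuous map $\theta\mapsto L_{k(\theta)}^+\omega$ sends the set into itself. Brouwer's theorem gives a fixed point, which solves Eq. (1). $\square$

## IV. Examples and applications

### A. Line outages and Kron reduction in power grids

In a lossless grid, each coupling is the line susceptance times the two voltage magnitudes. Suppose that the voltages lie between $0.95$ and $1.05$ per unit and that $\gamma_e=30^\circ$. Then $\rho\approx1.188$. For a nominal response $\tau=10^{-3}$, the guaranteed ranges are approximately:

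| Bound | Range of $\tau$ |
|---|---|
| Theorem 1, any ports | $-0.17$ to $0.17$ |
| Theorem 3, non-crossing ports | $2.4\times10^{-4}$ to $3.3\times10^{-3}$ |

**Line outages.** Losing a line $(s,t)$ that carries the flow $P$ is equivalent to a transfer $Pd_1$ in the remaining grid. Theorem 5(a) bounds the nonlinear effect on every line that does not cross this port. This requires that the grid stay connected, the voltage magnitudes stay fixed, and both states be cohesive.

In a planar grid, Theorem 2 also gives information on crossing pairs. Let $C$ be the incidence matrix between edges and inner faces. The dual formulation of Ref. [16] gives, for distinct edges $e$ and $h$,
$$Z_{12}=-\frac{(CG^*C^\top)_{eh}}{k_ek_h},\qquad G^*=\big(C^\top\operatorname{diag}(k)^{-1}C\big)^{-1}. \tag{14}$$
The numerator contains at most four entries of $G^*$. Each is either a dual effective resistance or a response between dual ports that share the outer face. Each can therefore be bounded from its nominal value.

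**Kron reduction.** Eliminating the load buses from the linearized grid [17] leaves couplings $K^{\rm red}_{nm}$ between the generators, with weighted degrees $D_n$. Suppose that at least three generators remain, and merge all except $n$ and $m$ into a node $o$. The $\{n,m\}$ block of the reduced Laplacian is $Z^{-1}$ for the ports $(n,o)$ and $(m,o)$, so
$$\tau=K^{\rm red}_{nm}/\sqrt{D_nD_m}.$$
Theorems 2 and 4 thus provide intervals for all reduced couplings of any network. The fans show that a fixed relative uncertainty of the lines can become an arbitrarily large relative uncertainty of a weak reduced coupling. The relative uncertainty of its attenuation never exceeds that of the lines.

### B. Adaptive oscillator networks

In the Hebbian model of Ref. [1], with $K_0>\alpha>0$, the stationary flow across a phase difference $\delta$ is $(K_0+\alpha\cos\delta)\sin\delta$. Its derivative, $K_0\cos\delta+\alpha\cos2\delta$, decreases on $[0,\pi/2]$. It is positive at $\gamma$ exactly when the stability condition of Ref. [1] holds. In that case, Theorem 5(a) applies with
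$$\rho^2=\frac{K_0+\alpha}{K_0\cos\gamma+\alpha\cos2\gamma}.$$
Between cohesive equilibria, adaptation and nonlinearity together can therefore neither reverse a non-crossing response nor change its attenuation by more than the factor $\rho$.

### C. Long corridors

Consider a two-rail ladder of arbitrary length, with the same interval $\underline K<\overline K$ and the same limit $\gamma$ on every edge. Let $f^\circ$ be a flow with $Ef^\circ=\omega$.

In the notation of Ref. [1], $Q=\overline g^\top A^+\overline g-\underline g^\top A^-\underline g$, where $A=\overline\Pi\,\overline K$ is positive semidefinite. Write $\overline g=g+\eta$ and $\underline g=g-\eta$, so that $0\le\eta\le g$. Then
$$Q=g^\top Ag+\eta^\top A\eta+2\eta^\top(A^++A^-)g\ge2\sum_eA_{e,e}\,\eta_e^2 .$$
On the ladder, $\overline\Pi_{e,e}\ge1/4$ and $\eta_e\ge\frac12|f_e^\circ|(\underline K^{-1}-\overline K^{-1})$. The existence criterion of Ref. [1] requires $\overline\chi_e\le\underline K$. It thus applies only when $\sum_e(f_e^\circ)^2$ stays below a constant independent of the length.

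For comparison, the matrix inverted in Eq. (14) is, at the nominal couplings, proportional to the tridiagonal matrix with entries $-1,4,-1$. The nominal response between edges $r$ rungs apart is therefore $O((2-\sqrt3)^r)$. All pairs of edges are non-crossing, so Theorem 3 gives $O((2-\sqrt3)^{r/\rho})$ for all admissible couplings. This is summable. Theorem 5(b), with one transfer $f_e^\circ$ per edge, certifies locking whenever $\max_e|f_e^\circ|$ is below a positive constant independent of the length.

## V. Conclusion

We determined for which pairs of ports a weak nominal response is guaranteed to remain weak under coupling uncertainty. For non-crossing ports, the attenuation changes by at most the contrast of the couplings, and this factor is optimal. For ports with a common node, fans are the exact worst case at every size. For crossing ports, a small response can result from cancellation, and no such law holds.

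The optimal finite-size bound for four distinct nodes remains open, because our reduction to planar networks adds nodes. The proofs also rely on symmetric couplings, so networks with phase lags or Ohmic losses require a different argument.
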